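Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# The Newton System near an Isolated Minimizer of a Convex Function: A Counterexample and a Corrected Theorem

**Abstract**—A theorem of Denisov, Evtushenko, and Tret'yakov states that, near an isolated minimizer of a convex function whose derivatives of all orders have a common local bound, the gradient lies in the image of the Hessian. We show that this is false already in two variables. Under the same hypotheses, Newton's method can diverge from points arbitrarily close to the minimizer. We then give short proofs of corrected statements for convex functions that are analytic near an isolated minimizer. The Newton system is solvable at almost all nearby points, and its solutions satisfy the estimates claimed in that theorem. For each $\varepsilon>0$ and all sufficiently close points, there is also a step with relative residual at most $\varepsilon$ that satisfies these estimates and reduces the distance to the minimizer by a fixed factor.

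Let $f:\mathbb R^n\to\mathbb R$ be a convex function with an isolated minimizer $x^*$. A step of Newton's method takes a point $x$ to $x-s$, where

$$f''(x)s=f'(x). \tag{1}$$

If $f''(x^*)$ is singular, even the existence of $s$ is in question. Denisov, Evtushenko, and Tret'yakov [1] considered functions that are infinitely differentiable near $x^*$, with the derivatives of all orders bounded there by one constant $M$. Their main result [1, Theorem 2 and Corollary 4] states that (1) is solvable at every $x$ near $x^*$ and that

$$(f'(x),s)\ge M_1\|x-x^*\|^{2p},\qquad (f''(x)s,s)\ge M_2\|x-x^*\|^{2p}. \tag{2}$$

Here $M_1,M_2>0$, and $2p$ is an exponent in the growth bound $f(x)-f(x^*)\ge C\|x-x^*\|^{2p}$. From this they deduce local linear convergence of Newton's method. The solvability property is announced again in the abstract of [2], but all comparisons below refer to [1].

**This result is false as stated, so it has no proof at full strength.** Theorem 2 below is a counterexample to solvability, and Theorem 4 is a counterexample to convergence. In place of the original statement we prove two weaker ones. Theorem 1 gives solvability almost everywhere and gives (2) wherever a solution exists. Theorem 3 covers every point near $x^*$ and retains both inequalities (2), but it allows an arbitrarily small relative residual in (1). No result of [1] is used.

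For general equations with a singular root, it is well known that Newton's method need not converge from a full neighborhood of the root; see the survey [3]. The closest earlier examples known to us in minimization are [1, Example 1], where solvability fails for a nonconvex function, and the example of Rebjock and Boumal [4, Section 4], where Newton steps are unbounded near nonisolated minimizers. The relative residual criterion is that of Dembo, Eisenstat, and Steihaug [5]. It is applied to possibly inconsistent Newton systems in [6]. Our Lemma 1 is a version of the estimates of Bruna, Nagel, and Wainger [7] for convex functions of finite type. The proof of Theorem 3 compares orders of vanishing along an analytic arc, as in the standard proof of the Bochnak–Łojasiewicz inequality [8].

From now on, $x^*=0$ and $f(0)=0$, so that $f'(0)=0$ and $f(x)>0$ for $x\ne0$. Under the hypotheses of [1], the Taylor remainder of order $k$ is at most $M(\sqrt n\|x\|)^k/k!$, and hence $f$ is real analytic near $0$. Our positive results need only this weaker property. We begin with the behavior of $f$ along rays.

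**Lemma 1.** *Let $f$ be convex and real analytic in a neighborhood of its isolated minimizer $0$. Then there are $p\in\mathbb N$ and $\kappa\in(0,1]$ such that, for all $x$ near $0$,*

$$f(x)\ge\kappa\|x\|^{2p},\qquad f(x)\ge\kappa\,(f''(x)x,x),\qquad (f'(x),x)-f(x)\ge\kappa f(x). \tag{3}$$

**Proof.** For a unit vector $h$, put $a_k(h)=f^{(k)}(0)[h]^k$. The analytic function $t\mapsto f(th)$ is not identically zero, so the open sets $\{h:a_k(h)\neq0\}$, $k\ge2$, cover the unit sphere. By compactness, there is $p$ such that $\sum_{k=2}^{2p}|a_k(h)|$ has a positive lower bound on the sphere.

Let $x=th$ with small $t>0$, and let $w(\tau)=(f''(\tau x)x,x)$ for $0\le\tau\le1$. Convexity gives $w\ge0$. By Taylor's formula, uniformly in $\tau$ and $h$,

$$w(\tau)=q(\tau)+O(t^{2p+1}),\qquad q(\tau)=\sum_{k=2}^{2p}\frac{a_k(h)t^k}{(k-2)!}\,\tau^{k-2}.$$

On the polynomials of degree at most $2p-2$, the following three norms are equivalent: the sum of the absolute values of the coefficients, $\max_{[0,1]}|q|$, and $\int_0^1\tau(1-\tau)|q|\,d\tau$. For our $q$, the first norm is at least a fixed positive multiple of $t^{2p}$. Replacing $q$ by $w$ therefore changes the other two only by factors $1+O(t)$. Thus, for some $c\in(0,1]$ and all small $x$,

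$$W:=\max_{[0,1]}w\ge c\|x\|^{2p},\qquad \int_0^1\tau(1-\tau)w\,d\tau\ge cW.$$

It follows that both quantities

$$f(x)=\int_0^1(1-\tau)w\,d\tau,\qquad (f'(x),x)-f(x)=\int_0^1\tau w\,d\tau$$

lie between $cW$ and $W$. Since $(f''(x)x,x)=w(1)\le W$, we obtain (3) with $\kappa=c^2$. ∎

The last two inequalities in (3) do not involve $p$. After decreasing $\kappa$, we may therefore take $2p$ to be any even exponent for which the growth bound holds, in particular the one in (2).

**Theorem 1.** *Under the hypotheses of Lemma 1, the following assertions hold in a small open ball $B$ centered at $0$.*

(i) *If $x\in B$ and $s$ solves (1), then*

$$(f'(x),s)=(f''(x)s,s)\ge\kappa f(x)\ge\kappa^2\|x\|^{2p}.$$

(ii) *System (1) is uniquely solvable for all $x\in B$ outside a relatively closed set of measure zero. Moreover, there is a nonzero homogeneous polynomial $D$ such that, for each fixed $h$ with $D(h)\ne0$, the system is uniquely solvable at $x=th$ for all sufficiently small $t\neq0$.*

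**Proof.** (i) The case $x=0$ is trivial. For $x\ne0$, use (3) and the Cauchy–Schwarz inequality for the positive semidefinite form $f''(x)$:

$$f(x)^2\le(f'(x),x)^2=(f''(x)s,x)^2\le(f''(x)s,s)(f''(x)x,x)\le\kappa^{-1}f(x)\,(f''(x)s,s).$$

It remains to divide by $f(x)$.

(ii) Choose $\eta>0$ so small that $f(x)-\eta\|x\|^2$ is positive on the boundary of $B$. This function vanishes at $0$, so its minimum over $\overline B$ is attained at an interior point. At that point $f''\succeq2\eta I$. Hence the analytic function $\det f''$ is not identically zero in $B$, and its zero set has measure zero. Let $D$ be the first nonzero homogeneous term of its Taylor series at $0$, and let $d$ be the degree of $D$. Then $\det f''(th)=t^d(D(h)+O(t))$, which proves the last assertion. ∎

Neither the exceptional points nor the exceptional directions can be removed from Theorem 1.

**Theorem 2.** *There is a convex function $f\in C^\infty(\mathbb R^2)$ that has the unique minimizer $0$, coincides with a polynomial near $0$, and satisfies*

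$$f'(t,0)\notin\operatorname{Im}f''(t,0),\qquad 0<t<1/4.$$

*In particular, Theorems 1 and 2 and Corollary 4 of [1] are false.*

**Proof.** Write $x=(u,v)$ and put

$$P(u,v)=u^2b(v)+v^4,\qquad b(v)=1-v+v^2-v^3=(1-v)(1+v^2).$$

Since $bb''-2(b')^2=-4v^2(3-4v+3v^2)$, we have

$$P''=\begin{pmatrix}2b&2ub'\\2ub'&u^2b''+12v^2\end{pmatrix},\qquad \det P''=8v^2\left[3b-u^2(3-4v+3v^2)\right].$$

In the disk $\|x\|\le1/2$, we have $b\ge1/2$, and the expression in square brackets is at least $3/2-23/16>0$. So in this disk $P''$ is positive semidefinite, it is positive definite for $v\neq0$, and $P$ is positive away from $0$.

On the axis $v=0$,

$$P'(t,0)=\begin{pmatrix}2t\\-t^2\end{pmatrix},\qquad P''(t,0)=\begin{pmatrix}2&-2t\\-2t&2t^2\end{pmatrix}.$$

The vector $z=(t,1)$ satisfies

$$P''(t,0)z=0,\qquad (P'(t,0),z)=t^2. \tag{4}$$

The image of a symmetric matrix is orthogonal to its kernel. Hence $P'(t,0)\notin\operatorname{Im}P''(t,0)$ for $t\ne0$.

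It remains to pass to a function that is convex on the whole plane. Define a smooth function $\rho$ by

$$\rho(r)=0\quad(r\le1/4),\qquad \rho''(r)=\exp\left(-r-\frac1{r-1/4}\right)\quad(r>1/4).$$

The Hessian of $\rho(\|x\|)$ vanishes for $r=\|x\|\le1/4$. For $r>1/4$, it has the positive eigenvalues $\rho''(r)$ and $\rho'(r)/r$. Take a smooth function $\chi$ equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$, and set

$$f(x)=\chi(x)P(x)+K\rho(\|x\|). \tag{5}$$

For every $K>0$, the Hessian of $f$ is positive semidefinite outside the compact annulus $1/2\le\|x\|\le1$. For large $K$, it is positive definite on the annulus. Then $f$ is convex and equals $P$ for $\|x\|\le1/4$, so $0$ is its only minimizer. A polynomial has only finitely many nonzero derivatives, so the derivatives of $f$ of all orders have a common bound near $0$, as required in [1]. ∎

Adding $x_3^2+\dots+x_n^2$ gives a counterexample in every dimension $n\ge2$.

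**Remark 1.** The example is modeled on $u^2/(1+v)+v^4$. The first term is convex for $v>-1$ and linear along the rays issuing from $(0,-1)$, with nonzero slope when $u\ne0$. The second term isolates the minimizer without changing the gradient or the Hessian on the axis $v=0$.

The example also locates the error in [1]. In the proof of Theorem 1 there, the system is solved by back substitution in a basis built from the Taylor coefficients of $f''(th)h$. These coefficients describe the action of the Hessian only on $h$, and they do not make the system triangular. For $P$ and $h=(1,0)$, that basis is the coordinate basis up to sign, and eliminating the first unknown leaves the equation $0\cdot s_2=t^2$.

Solvability can fail even for a polynomial that is convex on the whole plane.

**Example 1.** Let $Q(u,v)=u^4+au^2v^4+v^8$, where $a$ is the positive root of $5a^2-12\sqrt7\,a-84=0$. Its only minimizer is $0$. Direct calculation gives

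$$\det Q''=16av^2\left(3u^2-\sqrt7\,v^4\right)^2,\qquad Q''\begin{pmatrix}2u\\v\end{pmatrix}=\begin{pmatrix}6Q_u\\7Q_v\end{pmatrix}.$$

The determinant and the diagonal entries of $Q''$ are nonnegative, so $Q$ is convex. On the arc $3u^2=\sqrt7\,v^4$, $u,v>0$, the image of $Q''$ is the line spanned by $(6Q_u,7Q_v)$. Since $Q_u,Q_v>0$ there, this line does not contain the gradient $(Q_u,Q_v)$.

We now turn to a statement that holds at every point of a neighborhood. We use two classical general facts.

*The Tarski–Seidenberg theorem* [9, Theorem 2.2.1]. If a set is defined by a finite Boolean combination of real polynomial inequalities, then so is its image under a coordinate projection.

*The curve selection lemma* ([10]; see also [11, Lemma 2.2.3]). Let $A\subset\mathbb R^n$ be defined near $0$ by a finite Boolean combination of inequalities between functions analytic near $0$. If $0\in\overline A$, then there is an arc $\gamma(t)$, analytic at $t=0$, such that $\gamma(0)=0$ and $\gamma(t)\in A$ for all small $t>0$.

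**Theorem 3.** *Under the hypotheses of Lemma 1, for every $\varepsilon>0$ there is $\delta>0$ such that, for each $x$ with $\|x\|<\delta$, some vector $s$ satisfies*

$$\|f''(x)s-f'(x)\|\le\varepsilon\|f'(x)\|, \tag{6}$$

$$(f'(x),s)\ge f(x),\qquad (f''(x)s,s)\ge\kappa^3f(x), \tag{7}$$

$$\|x-s\|\le\left(1-\frac1{2p}\right)\|x\|. \tag{8}$$

*In particular, this $s$ satisfies (2) with $M_1=\kappa$ and $M_2=\kappa^4$, which do not depend on $\varepsilon$.*

**Proof.** Let $A$ be the set of points in a small ball about $0$ for which no such $s$ exists. The choice $s=0$ shows that $0\notin A$. Once (6) and (8) are squared, all the conditions are polynomial inequalities in $s$, $x$, $f(x)$, $f'(x)$, and $f''(x)$. Eliminating $s$ by the Tarski–Seidenberg theorem, we see that $A$ is defined by a finite Boolean combination of analytic inequalities in $x$. If the theorem fails, then $0\in\overline A$, and the curve selection lemma gives an analytic arc $\gamma$ with $\gamma(0)=0$ and $\gamma(t)\in A$ for small $t>0$.

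Put $g(t)=f'(\gamma(t))$ and $H(t)=f''(\gamma(t))$. Let $l$ and $m$ be the orders of vanishing of $\gamma$ and $g$ at $t=0$. By (3) and the equality $f'(0)=0$, we have $\kappa\|x\|^{2p-1}\le\|f'(x)\|\le\mathrm{const}\cdot\|x\|$ near $0$. Hence

$$1\le l\le m\le(2p-1)l.$$

We show that, for small $t>0$, the vector

$$s=\frac tm\,\dot\gamma(t)$$

satisfies (6)–(8) at $x=\gamma(t)$. This will contradict $\gamma(t)\in A$.

Every scalar or vector analytic function $\varphi$ that vanishes at $0$ to a finite order $j$ satisfies

$$\|t\dot\varphi-j\varphi\|=O(t)\|\varphi\|. \tag{9}$$

Since $Hs=t\dot g/m$, relation (9) for $g$ gives $\|Hs-g\|=O(t)\|g\|$, which proves (6). Relation (9) for $\gamma$ gives

$$\frac{\|\gamma-s\|}{\|\gamma\|}\to1-\frac lm\le1-\frac1{2p-1}<1-\frac1{2p},$$

which proves (8).

For (7), put $F=f(\gamma)$ and $\Phi=(g,\gamma)-F$. By (3), $\Phi\ge\kappa F>0$ for small $t>0$. Since $F+\Phi=(g,\gamma)=O(t^{m+l})$, both functions vanish to a finite order greater than $m$. Also, $\dot F=(g,\dot\gamma)$ and $\dot\Phi=(H\dot\gamma,\gamma)$. Thus, for small $t>0$, relation (9) yields

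$$(g,s)=\frac{t\dot F}m\ge F,\qquad (Hs,\gamma)=\frac{t\dot\Phi}m\ge\Phi\ge\kappa F.$$

Finally, the Cauchy–Schwarz inequality and (3) give

$$\kappa^2F^2\le(Hs,\gamma)^2\le(Hs,s)(H\gamma,\gamma)\le\kappa^{-1}F\,(Hs,s).$$

Therefore $(Hs,s)\ge\kappa^3F$, and (7) is proved. ∎

By Theorem 2, one cannot take $\varepsilon=0$ in Theorem 3. Inequality (6) gives the following substitute for the inclusion $f'(x)\in\operatorname{Im}f''(x)$.

**Corollary 1.** *Under the hypotheses of Lemma 1,*

$$\operatorname{dist}\left(f'(x),\operatorname{Im}f''(x)\right)=o(\|f'(x)\|)\qquad\text{as }x\to0.$$

We finish with the iteration itself. By (8), the step of Theorem 3 does not leave the ball $\|x\|<\delta$, so it can be repeated.

**Corollary 2.** *Under the hypotheses of Lemma 1, let $\varepsilon>0$ and $\|x_0\|<\delta$, with $\delta$ as in Theorem 3. Then there exists a sequence $x_{k+1}=x_k-s_k$ in which each $s_k$ satisfies (6) at $x_k$ and*

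$$\|x_{k+1}\|\le\left(1-\frac1{2p}\right)\|x_k\|,\qquad k=0,1,2,\dots$$

This is an existence statement. It does not give a rule for choosing $s_k$ without knowing the minimizer. Nor does every step satisfying (6) work, because the exact method can diverge even when all its steps are defined.

**Theorem 4.** *For the function (5), every neighborhood of $0$ contains a point $x_0$ such that the Newton iterates $x_{k+1}=x_k-f''(x_k)^{-1}f'(x_k)$ are all defined and $\|x_k\|\to\infty$. In particular, the local convergence asserted in [1, Corollary 5] fails.*

**Proof.** For $r=\|x\|>1$, we have $f(x)=K\rho(r)$. The Hessian is positive definite there, and the Newton map is

$$x\mapsto\left(1-\frac{\rho'(r)}{r\rho''(r)}\right)x.$$

In this range $\rho'$ is positive and increasing, while $r\rho''(r)\to0$ as $r\to\infty$. Hence there is $r_0>1$ such that the map at least doubles the norm whenever $r\ge r_0$.

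Fix an arbitrarily small $t\in(0,1/4)$, put $z=(t,1)$, and let $x_0=(t,v)$ with small $v\neq0$. The matrix $f''(x_0)=P''(x_0)$ is positive definite, so the Newton step $s$ is defined. By (4), as $v\to0$,

$$(s,f''(x_0)z)=(f'(x_0),z)\to t^2,\qquad f''(x_0)z\to0.$$

Therefore $\|s\|\to\infty$. For all sufficiently small $v\ne0$, we obtain $\|x_1\|\ge r_0$, and then $\|x_k\|\ge2^{k-1}r_0$ for every $k\ge1$. ∎
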